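# The Second-Order Term in the Ground State Energy of the SYK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the dense Gaussian Sachdev–Ye–Kitaev Hamiltonian with $k$-body interactions on $n$ Majorana modes, normalized by $\mathbb E H^2=\mathrm{Id}$. The leading order of its spectral edge was recently found by Basu, Kothari and Midha and by He. We determine the next term. Uniformly over all even $n,k$ with $2\le k\le n/2$,
$$\mathbb E\|H\|_{\rm op}=\frac{2}{\sqrt{1-q}}\Big(1-\frac{4k^3}{n^2}\,\tau(q)+O(k^{-2})\Big),$$
where $q$ is the mean commutation sign of two interaction terms and $\tau$ is an explicit $q$-series. For $k\le\sqrt n$ this equals
$$\frac{\sqrt{2n}}{k}\Big(1-\frac{2-\pi^2/6}{k}+\frac{k^2}{2n}+O\Big(\frac1{k^2}+\frac{k^4}{n^2}\Big)\Big),$$
which proves the correction predicted by Tarnopolsky's formal expansion. The proof treats the weight of a chord diagram as a Potts partition function and reduces the problem to counting triangles in a random graph generated by a stack.

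## 1 Introduction

Throughout, $n$ and $k$ are even and $2\le k\le n/2$. Let $\gamma_1,\dots,\gamma_n$ be Hermitian matrices of size $N=2^{n/2}$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\mathrm{Id}$. For $S=\{i_1<\dots<i_k\}$ put $\Gamma_S=\mathbf i^{k(k-1)/2}\gamma_{i_1}\cdots\gamma_{i_k}$. The *Sachdev–Ye–Kitaev* (SYK) Hamiltonian is
$$H=m^{-1/2}\sum_{|S|=k}g_S\Gamma_S,\qquad m=\binom nk,$$
where the $g_S$ are independent standard Gaussians. Since $H$ and $-H$ have the same law, the expected ground state energy is $-\mathbb E\lambda_{\max}(H)$.

The $\Gamma_S$ are Hermitian involutions, and $\Gamma_S\Gamma_T=\varepsilon_{S,T}\Gamma_T\Gamma_S$ with $\varepsilon_{S,T}=(-1)^{|S\cap T|}$. For independent uniform $k$-sets $S,T$, write
$$q:=\mathbb E\,\varepsilon_{S,T},\qquad \alpha:=\mathbb E|S\cap T|=k^2/n .$$

**The Spectral Edge to Leading Order.** Treating the signs $\varepsilon_{S,T}$ as independent predicts an edge at $2/\sqrt{1-q}$ [GV17]. The first rigorous bounds were $O(\sqrt n)$ from above [FTW19] and $\Omega(\sqrt n/k)$ from below [ACKK24]. Basu, Kothari and Midha [BKM26] closed this gap. For $k<\sqrt n/4$ they proved
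$$\frac{\sqrt{2n}}k\big(1-O(k^{-1/2}+\alpha^2)\big)\le \mathbb E\|H\|_{\rm op}\le\frac{\sqrt{2n}}k+O(1).\tag{1}$$

He [He26] obtained the leading order in the remaining regimes. If $k\to\infty$, then $\lambda_{\max}(H)\sim2/\sqrt{1-e^{-2\alpha}}$ almost surely. For fixed $k\ge4$, $\lambda_{\max}(H)/\sqrt n$ converges almost surely to a constant $\kappa_k$ defined through the Schwinger–Dyson equation, and
$$\sqrt{2k/(k+1)}\le k\kappa_k\le\sqrt{2-1/k}.\tag{2}$$
Thus for large $k$ the relative deficit of $\kappa_k$ from $\sqrt2/k$ lies between about $1/(4k)$ and $1/(2k)$. A formal expansion of the Schwinger–Dyson equation by Tarnopolsky [Tar18, Eq. (24)] predicts that it is $(2-\pi^2/6)/k$.

**Our Work.** We identify the correction of relative order $1/k$, with an error bound that is uniform in $n$. For $|q|<1$ define
$$\tau(q):=\frac{q^2}{(1-q)^2}-\sum_{r\ge1}\frac{r\,q^{2r}}{1-q^r}=q^3+3q^5+\cdots.$$

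**Theorem 1.1 (The SYK Edge to Second Order).** *For all even $n,k$ with $2\le k\le n/2$, both $\mathbb E\lambda_{\max}(H)$ and $\mathbb E\|H\|_{\rm op}$ equal*
$$\frac{2}{\sqrt{1-q}}\Big(1-\frac{4k^3}{n^2}\,\tau(q)+O(k^{-2})\Big),$$
*where the implied constant is absolute. The same estimate holds for $\lambda_{\max}(H)$ and $\|H\|_{\rm op}$ with probability at least $1-4e^{-\Omega(n)}$.*

In the range covered by (1), the formula becomes elementary.

**Theorem 1.2 (The Range $k\le\sqrt n$).** *For all even $n,k$ with $2\le k\le\sqrt n$, both $\mathbb E\lambda_{\max}(H)$ and $\mathbb E\|H\|_{\rm op}$ equal*
$$\frac{\sqrt{2n}}{k}\Big(1-\frac{2-\pi^2/6}{k}+\frac{k^2}{2n}+O\Big(\frac1{k^2}+\frac{k^4}{n^2}\Big)\Big).$$
*In particular, $\kappa_k=\frac{\sqrt2}{k}\big(1-\frac{2-\pi^2/6}{k}+O(k^{-2})\big)$.*

**Remark 1.3.**

1. Theorem 1.2 replaces the relative uncertainty $O(k^{-1/2}+\alpha^{1/2})$ in (1) by $O(k^{-2}+\alpha^2)$. It also replaces the interval $[1/4,1/2]$ given by (2) with the value $2-\pi^2/6\approx0.355$.
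2. The additive error in Theorem 1.1 is $O(\sqrt n/k^3+k^{-2})$. Hence the edge is determined up to $o(1)$ whenever $k\gg n^{1/6}$.
3. If $k^2/n\to\alpha_*\in(0,\infty)$, then $k\big(1-\tfrac12\sqrt{1-q}\;\mathbb E\|H\|_{\rm op}\big)\to4\alpha_*^2\,\tau(e^{-2\alpha_*})>0$. We are not aware of an earlier prediction of this limit.
4. We do not optimize the implied constants, so the theorems are informative only for large $k$. For comparison, at $k=4$ the two-term formula gives $0.3222$, the leading term gives $0.3536$, and numerically $\kappa_4\approx0.3250$ [He26].

## 2 Technical Overview

We start from the Fock space method of [BKM26]. Multiplication by $H$ splits as $\mathsf a+\mathsf a^*$, where $\mathsf a^*$ raises the Hermite degree by one. An upper bound on the edge follows from the norm of $\mathsf a\mathsf a^*$ in degrees up to $nk^2$. A lower bound follows from the growth of the Krylov vectors $(\mathsf a^*)^tf_0$, where $f_0$ is the vacuum. We compute both quantities to relative accuracy $O(k^{-2})$.

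**Triangles.** Both quantities expand into chord diagrams. The weight $\eta(G)$ of a diagram depends only on its crossing graph $G$, and the independent-sign heuristic replaces it by $q^{e(G)}$. For a fixed graph and $n\to\infty$, García-García, Jia and Verbaarschot [GJV18] found that the first correction is proportional to the number of triangles.

We need such an estimate for graphs whose size and degrees grow with $n$. We get it by writing $\eta(G)$ as a ratio of Potts partition functions and adapting Sokal's zero-free region [Sok01]. The closest earlier estimate that we know of is in [He26], where a tree bound compares moments of order $n/k^2$ with the heuristic up to a factor $e^{O(n/k^3)}$. That factor is of the size of the effect we must compute.

**A Stopped Expansion.** The weight estimate fails when a chord crosses more than about $n/k$ others, and such diagrams do occur in the moments that detect the edge. We therefore normal order $(\mathsf a\mathsf a^*)^s$ one factor at a time and stop once about $(\log k)/\alpha$ chords are open. The unexpanded factors are bounded by the same norm that we are estimating. The norm of each partial diagram is controlled by the weight of a graph made from four copies of it.

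**The Constant.** What remains is a random process that removes items from a stack at geometrically distributed depths. A martingale argument shows that each removal accounts for $\tau(q)$ triangles on average. The Krylov vectors lead to Mallows random permutations, which obey the same removal rule. This is why the two bounds match.

## 3 Preliminaries

All implied constants are absolute, and $\operatorname{tr}$ is the normalized trace. Graphs are finite and simple. We write $e(G)$ and $\operatorname{tri}(G)$ for the numbers of edges and triangles of $G$. Note that $|q|<1$ and
$$1-q=2\Pr(|S\cap T|\text{ is odd})\le2\alpha.$$

**Fact 3.1 (Penrose's Inequality; see [Sok01, §4]).** *Suppose the edge weights of a graph satisfy $|1+f_e|\le1$. Then $\big|\sum_{F}\prod_{e\in F}f_e\big|\le\sum_{F'}\prod_{e\in F'}|f_e|$, where $F$ ranges over connected spanning edge sets and $F'$ over spanning trees.*

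**Fact 3.2 ([VM82]).** *Every hypergeometric random variable has the law of a sum of independent Bernoulli variables.*

**Fact 3.3 (Gaussian Inequalities; see [BLM13, Ch. 5]).** *Under the standard Gaussian measure, every $\sigma$-Lipschitz function $f$ satisfies $\log\mathbb Ee^{s(f-\mathbb Ef)}\le s^2\sigma^2/2$ for all real $s$. If $w\ge0$, $\mathbb Ew=1$ and $\sqrt w$ is locally Lipschitz, then $\mathbb E[w\log w]\le2\,\mathbb E|\nabla\sqrt w|^2$.*

**Twisted Bosons.** We realize the operators of [BKM26] as differential operators, as in [BKNPW26]. Let $\mathcal F$ be the space of $\mathbb C^{N\times N}$-valued polynomials in $g=(g_S)$, with $\langle F,F'\rangle=\mathbb E\operatorname{tr}(F^*F')$. It is the orthogonal sum of the spaces $\mathcal F_t$ of Hermite degree exactly $t$. Put $f_0=\mathrm{Id}\in\mathcal F_0$ and
$$\mathsf a_S=\Gamma_S\,\partial_{g_S},\qquad \mathsf a_S^*=\Gamma_S\,(g_S-\partial_{g_S}),\qquad \mathsf a=m^{-1/2}\sum_S\mathsf a_S .$$
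Then $\mathsf x:=\mathsf a+\mathsf a^*$ is left multiplication by $H$, and $\mathsf a_S$ maps $\mathcal F_t$ to $\mathcal F_{t-1}$. Moreover,
$$\mathsf a_S\mathsf a_T^*=\mathbf 1[S=T]+\varepsilon_{S,T}\,\mathsf a_T^*\mathsf a_S,\qquad \sum_S\mathsf a_S^*\mathsf a_S=t\ \text{ on }\mathcal F_t.\tag{3}$$
The second identity gives $\sum_{S_1,\dots,S_h}\|\mathsf a_{S_h}\cdots\mathsf a_{S_1}F\|^2\le t^h\|F\|^2$ for $F\in\mathcal F_t$. Hence every scalar matrix $K$ indexed by $h$-tuples of $k$-sets satisfies
$$\Big\|\sum_{\mathbf T,\mathbf S}K(\mathbf T,\mathbf S)\,\mathsf a^*_{T_1}\cdots\mathsf a^*_{T_h}\mathsf a_{S_h}\cdots\mathsf a_{S_1}\Big\|_{\mathcal F_t\to\mathcal F_t}\le t^h\|K\|_{\rm op}.\tag{4}$$

Define
$$b_t:=\|\mathsf a^*\|_{\mathcal F_t\to\mathcal F_{t+1}},\qquad\psi_t:=(\mathsf a^*)^tf_0,\qquad\beta_t:=\|\psi_{t+1}\|/\|\psi_t\|\le b_t .$$
Here $\psi_t\neq0$, because its top-degree part is $H^t$.

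**From Fock Space to the Edge.** The next lemma bounds the commutation index of [ACKK24].

**Lemma 3.4.** *The functions $\lambda_{\max}(H)$ and $\|H\|_{\rm op}$ of $g$ are $\sigma$-Lipschitz, where $\sigma:=(2/3)^{k/4}$.*

*Proof.* By Cauchy–Schwarz, it suffices to show that $m^{-1}\sum_S\langle v,\Gamma_Sv\rangle^2\le\sigma^2$ for every unit vector $v$.

Choose $r=k/2$ disjoint triples in $[n]$. The three operators $\mathbf i\gamma_i\gamma_j$ within a triple obey the Pauli relations up to signs, and operators from different triples commute. So $v$ induces an $r$-qubit density matrix $\varrho$.

Consider the $3^r$ sets $S$ that contain two points of each triple. Up to signs, their $\Gamma_S$ are distinct Pauli strings. The sum of $\langle v,\Gamma_Sv\rangle^2$ over these sets is therefore at most $\sum_P\operatorname{Tr}(\varrho P)^2=2^r\operatorname{Tr}\varrho^2\le2^r$. Now average over a uniformly random choice of the triples. ∎

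The following reduction is that of [BKM26], with an entropy inequality in place of hypercontractivity.

**Lemma 3.5.**

1. $\mathbb E\|H\|_{\rm op}\le2^{1+1/(4k^2)}\max_{t<nk^2}b_t$.
2. *Let $0\le L<M$. If $\beta_L,\dots,\beta_{M-1}$ are at most $B$ and have average $\bar\beta$, then*
$$\mathbb E\lambda_{\max}(H)\ge2B\cos\frac{\pi}{M-L+2}-4(B-\bar\beta)-2\sigma\sqrt M.$$

*Proof.* (1) We have $(\mathbb E\|H\|_{\rm op})^{2\ell}\le2^{n/2}\,\mathbb E\operatorname{tr}H^{2\ell}=2^{n/2}\|\mathsf x^\ell f_0\|^2$. The compression of $\mathsf x$ to degrees at most $\ell$ has norm at most $2\max_{t<\ell}b_t$. Take $\ell=nk^2$.

(2) Let $p=M-L+2$ and $c_t=\sqrt{2/p}\,\sin(\pi(t-L+1)/p)$. Then $\psi=\sum_{t=L}^Mc_t\psi_t/\|\psi_t\|$ is a unit vector. Since $\sum_{t=L}^{M-1} c_tc_{t+1}=\cos(\pi/p)$ and $0\le c_tc_{t+1}\le2/p$,
$$\langle\psi,\mathsf x\psi\rangle=2\sum_{t=L}^{M-1}c_tc_{t+1}\beta_t\ge2B\cos(\pi/p)-4(B-\bar\beta).$$
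Put $w=\operatorname{tr}(\psi^*\psi)$ and $f=\lambda_{\max}(H)$. Then $\mathbb Ew=1$ and $\langle\psi,\mathsf x\psi\rangle\le\mathbb E[wf]$. Also $\mathbb E|\nabla\sqrt w|^2\le\sum_S\|\partial_{g_S}\psi\|^2\le M$. The variational formula for entropy and Fact 3.3 give
$$s\,\mathbb E[w(f-\mathbb Ef)]\le\mathbb E[w\log w]+\log\mathbb Ee^{s(f-\mathbb Ef)}\le2M+s^2\sigma^2/2 .$$
Take $s=2\sqrt M/\sigma$. ∎

## 4 The Weight of a Crossing Graph

Label the vertices of a graph $G$ by independent uniform $k$-sets $S_v$. Define
$$\operatorname{sgn}_G:=\prod_{uv\in E(G)}\varepsilon_{S_u,S_v},\qquad\eta(G):=\mathbb E\operatorname{sgn}_G,\qquad\zeta:=\frac{8k^3}{n^2}.$$

### 4.1 The Triangle Correction

**Proposition 4.1.** *Suppose $n\ge144k$. Then $q>0$ and $\log q=-2\alpha+O(k^3/n^2)$. If all degrees of $G$ are at most $n/(144k)$, then $\eta(G)>0$ and*
$$\big|\log\eta(G)-e(G)\log q+\zeta\operatorname{tri}(G)\big|\le\frac{C_0}{k^2}\sum_v(\alpha\deg v)^3,$$
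*where $C_0$ is an absolute constant.*

*Proof.* Isolated vertices do not affect either side, so we delete them.

**A Potts representation.** Replace each vertex $v$ by $k$ *slots* $\{v\}\times[k]$. For distinct slots $x,y$, put $f_{xy}=-1$ if they belong to the same vertex, $f_{xy}=-2$ if they belong to adjacent vertices, and $f_{xy}=0$ otherwise. For a set $X$ of slots, let
$$Z_X(u)=\sum_{F\subseteq\binom X2}u^{|X|-c(F)}\prod_{xy\in F}f_{xy},$$
where $c(F)$ is the number of components of $(X,F)$.

Give the slots independent uniform colors $i_x\in[n]$. Expanding the product shows that $Z_X(1/n)=\mathbb E\prod_{xy}(1+f_{xy}\mathbf 1[i_x=i_y])$. The factors with $f_{xy}=-1$ force distinct colors within each vertex, and those with $f_{xy}=-2$ produce the signs. Therefore
$$\eta(G)=P_G(1/n),\qquad P_G:=Z_{V(G)\times[k]}\Big/\prod_{v}Z_{\{v\}\times[k]} .$$

**A zero-free disc.** Suppose that $\sum_{y\in X}|f_{xy}|\le\Xi$ for all $x\in X$, and that $|u|\le1/(24\Xi)$. We claim that
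$$Z_X\ne0\quad\text{and}\quad|Z_X/Z_{X\setminus x}-1|\le1/2\quad\text{for all }x\in X.\tag{5}$$
We induct on $|X|$, starting from $Z_\emptyset=1$. Splitting according to the component $Y$ of $x$ gives
$$Z_X=\sum_{Y\ni x}u^{|Y|-1}\phi(Y)Z_{X\setminus Y},$$
where $\phi(Y)$ is the total weight of the connected spanning edge sets on $Y$. By induction, $|Z_{X\setminus Y}/Z_{X\setminus x}|\le2^{|Y|-1}$.

By Fact 3.1, the sum of $|\phi(Y)|$ over $Y\ni x$ with $|Y|=j+1$ is at most the total absolute weight of the $j$-edge trees through $x$. This is at most $(4\Xi)^j$, since there are at most $4^j$ rooted plane trees with $j$ edges and the embeddings of each have total weight at most $\Xi^j$. Hence $|Z_X/Z_{X\setminus x}-1|\le\sum_{j\ge1}(8\Xi|u|)^j\le1/2$, proving (5).

**The Taylor remainder.** List the vertices so that their degrees satisfy $\delta_1\le\delta_2\le\cdots$. Let $G_j$ be the subgraph induced by the first $j$ of them. On the slots of $G_j$, (5) applies with $\Xi=3k\delta_j$.

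The quotient $P_{G_j}/P_{G_{j-1}}$ is a product of $2k$ ratios of the form (5) or their inverses. So its logarithm is analytic and bounded by $2k$ on $|u|\le1/(72k\delta_j)$. The point $u=1/n$ lies within half this radius. By Cauchy's estimate, the Taylor terms of order at least three contribute at most $4k(72k\delta_j/n)^3$ there. Summing over $j$, we find that $\log\eta(G)$ equals the quadratic Taylor polynomial of $\log P_G$ at $u=1/n$, up to an error
$$O\Big(k^4n^{-3}\sum_j\delta_j^3\Big)=O\Big(k^{-2}\sum_j(\alpha\delta_j)^3\Big).$$

**The first two coefficients.** The edge sets with $|X|-c(F)=1$ are single edges. Those with $|X|-c(F)=2$ are pairs of edges and triangles. Thus
$$\log Z_X=u\sum_{\{x,y\}}f_{xy}+u^2\Big(\sum_{\{x,y,z\}}f_{xy}f_{yz}f_{xz}-\frac12\sum_{\{x,y\}}f_{xy}^2\Big)+\cdots.$$
In $\log P_G$, the terms whose slots lie in a single vertex cancel. The terms that meet exactly two vertices contribute the quadratic Taylor polynomial of $\log P_{K_2}$ once for each edge of $G$. The terms that meet three vertices contribute $-8k^3u^2$ for each triangle.

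Finally, $q=P_{K_2}(1/n)$. Apply the remainder bound to $K_2$ and use $e(G)\le\sum_j\delta_j^3$. This proves the estimate for $\eta(G)$. The linear term of $\log P_{K_2}$ is $-2k^2u$, so Cauchy's estimate also gives the claim about $\log q$. ∎

### 4.2 Graphs with a Boundary

Let $A,B$ be disjoint independent sets of $G$. Define a matrix indexed by the labelings of $A$ and of $B$:
$$K(\mathbf S_A,\mathbf S_B)=m^{-(|A|+|B|)/2}\,\mathbb E[\operatorname{sgn}_G\mid\mathbf S_A,\mathbf S_B].$$
Take two copies $A_1,A_2$ of $A$ and two copies $B_1,B_2$ of $B$. For each pair $(i,j)$, attach a copy of $G$ along $A_i\cup B_j$, using fresh copies of all other vertices. Call the result $G^\square$.

The four copies are edge-disjoint, so $e(G^\square)=4e(G)$ and $\operatorname{tri}(G^\square)\ge4\operatorname{tri}(G)$. Degrees are doubled on the copies of $A\cup B$ and unchanged elsewhere. Expanding the trace gives
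$$\|K\|_{\rm op}^4\le\operatorname{Tr}\big((KK^\top)^2\big)=\eta(G^\square).\tag{6}$$

From here to the end of Section 5 we assume
$$k\ge k_0\quad\text{and}\quad\alpha\le400\log k,\tag{7}$$
where $k_0$ is a large absolute constant, chosen after all other constants. Put
$$\lambda:=-\log q,\qquad L:=\lceil24(\log k)/\lambda\rceil .$$
Since $n/k=k/\alpha$ is large, Proposition 4.1 gives
$$\alpha\le\lambda\le3\alpha,\qquad\zeta\le8\lambda^2/k,\qquad q^L\le k^{-24},\qquad\lambda L=O(\log k),\qquad 2L\le \frac n{144k}.\tag{8}$$

**Lemma 4.2 (Cut Bound).** *There is an absolute constant $0<c_1\le1/288$ with the following property. Let $\Delta=\lfloor c_1n/k\rfloor$, and let $A,B$ be disjoint vertex sets in an arbitrary graph $G$. If the bipartite graph $G'$ of edges between $A$ and $B$ has degrees at most $\Delta$, then $|\eta(G)|\le q^{e(G')/2}$.*

*Proof.* Fix the labels outside $A\cup B$. Then $\operatorname{sgn}_G$ is the product of $\operatorname{sgn}_{G'}$, a sign depending only on $\mathbf S_A$, and a sign depending only on $\mathbf S_B$. So $|\eta(G)|$ is at most the norm of the matrix $K$ associated with $G'$.

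The graph $G''=(G')^\square$ has degrees at most $2\Delta$. Its error term in Proposition 4.1 is at most $8C_0c_1^2\alpha\,e(G'')$, which is at most $\lambda e(G'')/2$ for small $c_1$. Hence $\eta(G'')\le q^{2e(G')}$, and (6) completes the proof. ∎

## 5 Sharp Bounds for the Collective Operators

### 5.1 Stack Processes and Their Triangles

Repeated use of (3) gives
$$\mathsf a_S\,\mathsf a^*_{T_0}\cdots\mathsf a^*_{T_{r-1}}=\sum_{d=0}^{r-1}\mathbf 1[S=T_d]\Big(\prod_{i<d}\varepsilon_{S,T_i}\Big)\prod_{i\ne d}\mathsf a^*_{T_i}+\Big(\prod_{i<r}\varepsilon_{S,T_i}\Big)\mathsf a^*_{T_0}\cdots\mathsf a^*_{T_{r-1}}\mathsf a_S,\tag{9}$$
where the creation operators keep their order. As in the chord transfer matrix of [BINT19], we view the creation operators as a stack whose top has depth $0$.

At step $j$ of a *stack process*, a new item may first be pushed on top. Then one of two moves occurs.

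- *Removal.* The item at some depth $d_j$ leaves the stack and is named $v_j$.
- *Exit.* A new vertex $v_j$ is created outside the stack, and $d_j$ is the size of the stack.

In both cases, $v_j$ is joined by an edge to each member of the set $R_j$ of the top $d_j$ items. The moves correspond to the terms of (9), and the edges record the signs.

Let $D$ be geometric, with $\Pr(D\ge d)=q^d$ for $d\ge0$. Then $\lambda D$ is stochastically dominated by an exponential variable of mean one. Define
$$\mu_r:=\mathbb E[D\mid D<r]=\frac q{1-q}-\frac{rq^r}{1-q^r},\qquad I(d):=\sum_{r=1}^d\mu_r .$$
Since $0\le\mu_r\le q/(1-q)\le1/\lambda$, we have
$$\tau:=\tau(q)=\sum_{r\ge1}q^r\mu_r=\mathbb E\,I(D)\in(0,\lambda^{-2}].\tag{10}$$

Let $r_i(j)$ be the number of members of $R_i$ still in the stack after step $j$, and let $\operatorname{tri}_j$ be the number of triangles at that time. Put
$$\Psi_j:=\sum_{i\le j}I(r_i(j)),\qquad\xi_j:=\sum_{i<j:\ v_j\in R_i}\big(|R_i\cap R_j|-\mu_{r_i(j-1)}\big).$$

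**Lemma 5.1 (Counting Triangles).**

1. $\operatorname{tri}_j+\Psi_j=\sum_{i\le j}(I(d_i)+\xi_i)$.
2. $|\xi_j|\le p_j(d_j+1/\lambda)$, *where $p_j$ is the degree of $v_j$ before step $j$ (zero for an exit).*
3. *If, given the past, the probability of a removal at depth $d$ is proportional to $q^d$, then $\mathbb E[\xi_j\mid\text{past}]=0$.*

*Proof.* Items in the stack are never adjacent to each other. So a triangle created at step $j$ has the form $\{v_i,v_j,w\}$ with $i<j$, $v_j\in R_i$ and $w\in R_i\cap R_j$. At the same step, $\Psi$ gains $I(d_j)$ and loses $\mu_{r_i(j-1)}$ for each $i$ with $v_j\in R_i$. This proves (1). The sum defining $\xi_j$ has $p_j$ terms, which gives (2).

For (3), note that the surviving members of $R_i$ occupy consecutive positions in the stack. Given the past and the event $v_j\in R_i$, the number $|R_i\cap R_j|$ of them above $v_j$ has the law of $D$ conditioned on $D<r_i(j-1)$. Its mean is $\mu_{r_i(j-1)}$. ∎

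### 5.2 An Upper Bound for $\mathsf a\mathsf a^*$

**Proposition 5.2.** *Under (7), every $t\le nk^2$ satisfies $(1-q)\,b_t^2\le\exp(-\zeta\tau+O(k^{-2}))$.*

*Proof.* Consider the stack process that starts empty and pushes an item at every step. Let $h_j$ be the number of exits in the first $j$ steps. This is also the size of the stack after step $j$.

A *history* is a sequence $\mathbf d=(d_1,\dots,d_j)$ with $0\le d_i\le h_{i-1}+1$, where the largest value denotes an exit. We make histories random by setting $d_i=\min(D_i,h_{i-1}+1)$, with $D_i$ independent copies of $D$. A history of length $j$ with $h$ exits has probability
$$\Pr(\mathbf d)=q^{\sum_id_i}(1-q)^{j-h}.$$

By induction, after every step the items in the stack have degrees $1,2,\dots,h$ from top to bottom. Indeed, after the next push the item at depth $d$ has degree $d$, and the following move adds one to the degrees of the top $d_j$ items. In particular, an item removed at step $j$ has $p_j=d_j$ and final degree $2d_j$. The $i$-th exit vertex has degree $i$.

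**The operator of a history.** Let $G$ be the graph of $\mathbf d$. Let $A=(w_1,\dots,w_h)$ be its final stack, listed from the top, and let $B=(z_1,\dots,z_h)$ be its exit vertices, in order of creation. Both are independent sets. Define
$$O(\mathbf d):=m^{-j}\sum_{(S_v)_{v\in V(G)}}\operatorname{sgn}_G\cdot\mathsf a^*_{S_{w_1}}\cdots\mathsf a^*_{S_{w_h}}\mathsf a_{S_{z_h}}\cdots\mathsf a_{S_{z_1}} .$$
Then $O(\emptyset)=\mathrm{Id}$, and (9) gives
$$\mathsf a\mathsf a^*\,O(\mathbf d)=\sum_{d=0}^{h+1}O(\mathbf d,d).\tag{11}$$

There are $j-h$ vertices outside $A\cup B$. So $O(\mathbf d)$ has the form (4), with $K$ the matrix of Section 4.2. By the description of the degrees above, $G^\square$ has maximum degree at most $2h$, and the cubes of its degrees sum to $32\sum_id_i^3$. Also $e(G)=\sum_id_i$.

For $h\le L$, we may therefore combine (4), (6), (8) and Proposition 4.1. On $\mathcal F_t$ this gives
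$$\|O(\mathbf d)\|\le t^hq^{\sum_id_i}\,W(\mathbf d),\qquad W(\mathbf d):=\exp\Big(-\zeta\operatorname{tri}(G)+\frac{8C_0}{k^2}\sum_i(\lambda d_i)^3\Big).$$
Since $(1-q)t\le2k^4$, it follows that
$$\|O(\mathbf d)\|\le(2k^4)^L(1-q)^{-j}\Pr(\mathbf d)\,W(\mathbf d).\tag{12}$$

**Stopping.** Let $\theta$ be the time of the $L$-th exit, and let $\theta_s=\min(\theta,s)$. Iterating (11) until time $\theta_s$ yields
$$(\mathsf a\mathsf a^*)^s=\sum_{\mathbf d}(\mathsf a\mathsf a^*)^{s-|\mathbf d|}\,O(\mathbf d),$$
where $\mathbf d$ ranges over the stopped histories and $|\mathbf d|$ is the length. On $\mathcal F_t$, the operator $\mathsf a\mathsf a^*$ is self-adjoint with norm $b_t^2$. Set $y=(1-q)b_t^2$. Taking norms, using (12) and dividing by $b_t^{2s}$, we obtain
$$1\le(2k^4)^L\,\mathbb E\big[y^{-\theta_s}W\big],\tag{13}$$
where $W$ is evaluated at the stopped history.

**A supermartingale.** Put
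$$Y_j:=I(d_j)+\xi_j+\lambda^{-2}\,\mathbf 1[\text{step }j\text{ is an exit}].$$
By Lemma 5.1, $|Y_j|\le(d_j+1/\lambda)^2$. Writing $h=h_{j-1}$, the same lemma gives
$$\mathbb E[Y_j\mid\text{past}]=\sum_{r=1}^{h+1}q^r\mu_r+\lambda^{-2}q^{h+1}\ge\tau .$$
The sum $\sum_ir_i(j)$ is the total degree of the items in the stack, which is at most $L^2$ for $j\le\theta$. Thus $\Psi_{\theta_s}\le L^2/\lambda$. By Lemma 5.1 and (8),
$$\zeta\sum_{j\le\theta_s}Y_j-\zeta\operatorname{tri}_{\theta_s}\le\zeta\Big(\frac{L^2}\lambda+\frac L{\lambda^2}\Big)\le\frac{8L(\lambda L+1)}k\le\frac L2 .$$
Hence $W^2\le e^L\exp\big(\sum_{j\le\theta_s}U_j\big)$, where
$$U_j:=-2\zeta Y_j+16C_0k^{-2}(\lambda d_j)^3.$$

For $j\le\theta$ we have $d_j\le L$, so $|U_j|=O\big((1+\lambda d_j)^3/k\big)\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $d_j\le D_j$ and the bounded moments of $\lambda D$. For an absolute constant $C$, this gives
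$$\mathbb E[e^{U_j}\mid\text{past}]\le1-2\zeta\tau+2Ck^{-2}\le\Lambda^2,\qquad\Lambda:=e^{-\zeta\tau+C/k^2}.$$
Optional stopping now yields $\mathbb E[\Lambda^{-2\theta_s}W^2]\le e^L$.

**Conclusion.** Suppose that $y\ge\Lambda e^{1/k^2}$. Apply Cauchy–Schwarz to (13) and let $s\to\infty$. This gives
$$1\le(2k^4)^{2L}e^L\,\mathbb Ee^{-2\theta/k^2}.$$
The time $\theta$ is a sum of independent waiting times with success probabilities $q,q^2,\dots,q^L$. A waiting time $\omega\ge1$ with success probability $p$ satisfies $\mathbb Ee^{-x\omega}\le p/(e^x-1)\le p/x$ for $x>0$. Hence $\mathbb Ee^{-2\theta/k^2}\le(k^2q^{L/2}/2)^L$, and so
$$1\le\big(2e\,k^{10}q^{L/2}\big)^L\le(2e/k^2)^L<1 .$$
This contradiction shows that $y<\Lambda e^{1/k^2}$. ∎

### 5.3 A Lower Bound for the Krylov Vectors

Let $\lambda_0\ge3$ be an absolute constant, fixed in the proof below. Define
$$M:=\begin{cases}\lfloor n/(144k)\rfloor&\text{if }\lambda\le\lambda_0,\\ k&\text{if }\lambda>\lambda_0.\end{cases}$$
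In both cases, (7) and (8) imply
$$M=\Omega(k+k/\lambda),\qquad 2L\le M\le n,\qquad\lambda M=O(k\log k).\tag{14}$$

**Proposition 5.3.** *Under (7), the geometric mean of $\beta_L^2,\dots,\beta_{M-1}^2$ is at least $(1-q)^{-1}\exp(-\zeta\tau-O(k^{-2}))$.*

*Proof.* Expand $\|\psi_t\|^2=\langle f_0,\mathsf a^t(\mathsf a^*)^tf_0\rangle$ using (9). This is a stack process with $t$ initial items and no pushes. Exits contribute zero, because $\mathsf a_Sf_0=0$.

Number the items from the top, and let $\pi(j)$ be the $j$-th item removed. Then $d_j=\#\{i>j:\pi(i)<\pi(j)\}$, and the resulting graph is the inversion graph $G_\pi$. Therefore
$$\|\psi_t\|^2=\sum_{\pi\in\mathfrak S_t}\eta(G_\pi).$$

Write $[t]!=\prod_{r=1}^t\frac{1-q^r}{1-q}$. The Mallows measure gives $\pi$ probability $q^{e(G_\pi)}/[t]!$. Under this measure the $d_j$ are independent, and $d_j$ has the law of $D$ conditioned on $D\le t-j$.

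Since $\Psi_t=0$, Lemma 5.1 gives $\mathbb E\operatorname{tri}(G_\pi)=\sum_{r=1}^t\mathbb E[I(D)\mid D<r]$. The $r$-th term lies between $\tau-\mathbb E[I(D)\mathbf 1_{D\ge r}]$ and $\tau$. Also $\sum_{r\ge1}\mathbb E[I(D)\mathbf 1_{D\ge r}]=\mathbb E[D\,I(D)]\le2/\lambda^3$. Hence
$$t\tau-2\lambda^{-3}\le\mathbb E\operatorname{tri}(G_\pi)\le t\tau .\tag{15}$$

The degree of $v_j$ is $d_j+d_j'$, where $d_j'=\#\{i<j:\pi(i)>\pi(j)\}$. The numbers $d'_j\in\{0,\dots,j-1\}$ also encode $\pi$ bijectively and sum to $e(G_\pi)$. So they too are truncated geometric variables, and
$$\mathbb E(\lambda\deg v_j)^3=O(1).\tag{16}$$

**An upper bound at $t=L$.** By Lemma 5.1, $\operatorname{tri}(G_\pi)-\mathbb E\operatorname{tri}(G_\pi)$ is the sum of the $L$ martingale differences $I(d_j)-\mathbb EI(d_j)+\xi_j$. Each is bounded by $3L^2$ in absolute value. Proposition 4.1, the Azuma–Hoeffding bound on exponential moments, (15) and (8) give
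$$\log\frac{\|\psi_L\|^2}{[L]!}\le-\zeta\tau L+O\Big(\frac\zeta{\lambda^3}+\zeta^2L^5+\frac{\lambda^3L^4}{k^2}\Big)=-\zeta\tau L+O\Big(\frac1{\lambda k}\Big).\tag{17}$$

**A lower bound at $t=M$.** Put
$$\tilde\eta(G):=q^{e(G)}\exp\Big(-\zeta\operatorname{tri}(G)-\frac{C_0}{k^2}\sum_v(\lambda\deg v)^3\Big)\le q^{e(G)} .$$
Jensen's inequality, (15) and (16) give
$$\sum_{\pi\in\mathfrak S_M}\tilde\eta(G_\pi)\ge[M]!\,\exp\big(-\zeta\tau M-O(M/k^2)\big).\tag{18}$$
We claim that $\|\psi_M\|^2$ obeys the same lower bound. If $\lambda\le\lambda_0$, this is immediate, since Proposition 4.1 gives $\eta(G_\pi)\ge\tilde\eta(G_\pi)$ for every $\pi$.

Now let $\lambda>\lambda_0$, so that $M=k$. Take $\Delta$ from Lemma 4.2, and note that $c_1k/(2\lambda)\le\Delta\le k/2$. Call a vertex *heavy* if its degree exceeds $\Delta$. If $G_\pi$ has no heavy vertex, we still have $\eta(G_\pi)\ge\tilde\eta(G_\pi)$.

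Suppose that $G_\pi$ has $w\ge1$ heavy vertices and that the other vertices span $e'$ edges. Lemma 4.2 applies to each of the following two cuts.

- A maximum cut of the non-heavy vertices has at least $e'/2$ edges.
- Random disjoint sets $A,B$ of size $\Delta$ have on average at least $2e(G_\pi)\Delta^2/k^2\ge w\Delta^3/k^2$ edges between them. We fix a pair that attains this bound.

Take the geometric mean of the two resulting estimates. With $c_2=c_1^3/32$, we get
$$\max\{|\eta(G_\pi)|,\tilde\eta(G_\pi)\}\le q^{e'/8}\exp(-c_2wk/\lambda^2).$$

The permutation $\pi$ is determined by the positions and values of its heavy vertices, together with the relative order of the other values. That relative order is a permutation with $e'$ inversions. So the sum of the last bound over all $\pi$ with a heavy vertex is at most
$$\sum_{w\ge1}k^{2w}\,(1-q^{1/8})^{-k}\exp(-c_2wk/\lambda^2).$$
Fix $\lambda_0$ so that $-\log(1-e^{-\lambda/8})\le c_2/(3\lambda^2)$ for all $\lambda\ge\lambda_0$. Since $\lambda=O(\log k)$, the sum is then at most $k^{-2}$ for $k\ge k_0$.

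It follows that $\|\psi_M\|^2\ge\sum_\pi\tilde\eta(G_\pi)-2k^{-2}$. The right side of (18) is $\Omega(1)$, because $[M]!\ge1$ and $\zeta\tau k\le8$. So the loss is absorbed in the error term of (18), and the claim follows.

**Conclusion.** Divide the lower bound for $\|\psi_M\|^2$ by (17), and use $1/(\lambda k)=O(M/k^2)$. We obtain
$$\prod_{t=L}^{M-1}\beta_t^2=\frac{\|\psi_M\|^2}{\|\psi_L\|^2}\ge\Big(\frac{1-q^L}{1-q}\Big)^{M-L}\exp\big(-\zeta\tau(M-L)-O(M/k^2)\big).$$
Since $M-L\ge M/2$ and $q^L\le k^{-24}$, the proposition follows. ∎

## 6 Operator Norm of the SYK Model

When $\alpha$ is too large for (7), a direct bound on the sign matrix suffices.

**Lemma 6.1.** *For $2\le k\le n/2$, the matrix $\mathcal E=m^{-1}(\varepsilon_{S,T})_{S,T}$ satisfies $\|\mathcal E\|_{\rm op}^4\le3e^{-\alpha/16}$.*

*Proof.* Let $\chi(U)=\mathbb E_T(-1)^{|T\cap U|}$. Then $\|\mathcal E\|_{\rm op}^4\le\operatorname{Tr}\mathcal E^4=\mathbb E_{S,S'}\,\chi(S\triangle S')^2$. Let $p_i$ be the Bernoulli parameters that Fact 3.2 gives for $|T\cap U|$. Then
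$$\chi(U)^2=\prod_i\big(1-4p_i(1-p_i)\big)\le\exp(-4\operatorname{Var}|T\cap U|).$$
By Hoeffding's inequality, $\big||S\cap S'|-\alpha\big|\le k/8$ outside an event of probability at most $2e^{-k/32}\le2e^{-\alpha/16}$. In that case the size $u$ of $U=S\triangle S'$ lies in $[3k/4,\,5n/8]$. Hence
$$\operatorname{Var}|T\cap U|=k\,\frac un\Big(1-\frac un\Big)\frac{n-k}{n-1}\ge\frac\alpha8,$$
so $\chi(U)^2\le e^{-\alpha/2}$. Adding the two contributions proves the lemma. ∎

**Proof of Theorem 1.1.** It suffices to bound $\mathbb E\|H\|_{\rm op}$ from above and $\mathbb E\lambda_{\max}(H)$ from below.

*Case 1: $k\ge k_0$ and $\alpha\le400\log k$.* Put $b_*=(1-q)^{-1/2}e^{-\zeta\tau/2}$. By Proposition 5.2, there is $B=b_*(1+O(k^{-2}))$ with $\beta_t\le b_t\le B$ for all $t\le nk^2$. Lemma 3.5(1) gives
$$\mathbb E\|H\|_{\rm op}\le2b_*(1+O(k^{-2})).$$

By Proposition 5.3 and the AM–GM inequality, the average of $\beta_L,\dots,\beta_{M-1}$ is at least $b_*(1-O(k^{-2}))$. By (14), we have $M-L=\Omega(k)$ and
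$$\sigma\sqrt M\le(1-q)^{-1/2}\sigma\sqrt{\lambda M}=O(b_*k^{-2}).$$
So Lemma 3.5(2) gives $\mathbb E\lambda_{\max}(H)\ge2b_*(1-O(k^{-2}))$.

Finally, $0\le\zeta\tau\le8/k$ by (8) and (10). Hence $e^{-\zeta\tau/2}=1-4k^3n^{-2}\tau+O(k^{-2})$.

*Case 2: $k\ge k_0$ and $\alpha>400\log k$.* Here $n\le k^2$, and Lemma 6.1 gives $|q|\le\|\mathcal E\|_{\rm op}\le2k^{-6}$. So the formula to be proved reads $2+O(k^{-2})$.

By (3), $\mathsf a\mathsf a^*=\mathrm{Id}+\sum_{S,T}\mathcal E_{S,T}\mathsf a_T^*\mathsf a_S$. By (4), the sum has norm at most $2k^{-2}$ on $\mathcal F_t$ for $t\le nk^2\le k^4$. Thus $b_t$ and $\beta_t$ are both $1+O(k^{-2})$ in this range. Apply Lemma 3.5, with $L=0$ and $M=k$ in its second part.

*Case 3: $k<k_0$.* The noncommutative Khintchine inequality and $1-q\le2\alpha$ give
$$0\le\mathbb E\lambda_{\max}(H)\le\mathbb E\|H\|_{\rm op}=O(\sqrt n)=O\big((1-q)^{-1/2}\big).$$
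For all but finitely many pairs $(n,k)$ in this case, Proposition 4.1 gives $q>0$ and $-\log q\ge\alpha$. The bound (10) holds for every $q\in(0,1)$, so $k^3n^{-2}\tau(q)=O(1)$. The claim follows by enlarging the implied constant.

*Concentration.* Fact 3.3 and Lemma 3.4 apply to each of $\lambda_{\max}(H)$ and $\|H\|_{\rm op}$. The probability of a deviation from the mean larger than $k^{-2}(1-q)^{-1/2}$ is at most
$$2\exp\Big(-\frac{n\,(3/2)^{k/2}}{4k^6}\Big)\le2e^{-\Omega(n)}.\qquad∎$$

**Proof of Theorem 1.2.** We may assume that $n$ is large, so that $n\ge144k$. Proposition 4.1 gives $\lambda=-\log q=2\alpha(1+O(\alpha/k))$. Therefore
$$\frac2{\sqrt{1-q}}=\frac{\sqrt{2n}}k\Big(1+\frac\alpha2+O(\alpha^2+\alpha/k)\Big).$$

Let $\varphi(x)=xe^{-2x}/(1-e^{-x})$. This function decreases from $1$ to $0$ on $(0,\infty)$, and
$$\int_0^\infty\varphi(x)\,dx=\sum_{j\ge2}j^{-2}=\frac{\pi^2}6-1.$$
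Comparing a Riemann sum with this integral gives
$$\lambda^2\tau(q)=\Big(\frac\lambda{e^\lambda-1}\Big)^2-\lambda\sum_{r\ge1}\varphi(r\lambda)=2-\frac{\pi^2}6+O(\lambda).$$
Hence $4k^3n^{-2}\tau(q)=(2-\pi^2/6)/k+O(\alpha/k)$. Substitute both expansions into Theorem 1.1 and use $\alpha/k\le\alpha^2+k^{-2}$.

For the last assertion, fix $k$ and let $n\to\infty$. The variance of $\lambda_{\max}(H)$ is bounded, by Fact 3.3 and Lemma 3.4. So the almost sure limit $\kappa_k$ of [He26, Theorem 1.3] is also the limit of $\mathbb E\lambda_{\max}(H)/\sqrt n$. ∎
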